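\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Sharp Error Exponent for Differential Equation Approximations of Population Games with Time-Varying Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a population game with $N$ agents who revise their strategies at rate $\lambda$, and whose mean dynamic is $L$-Lipschitz. The probability that the population strays by $\epsilon$ from the mean dynamic before time $T$ is known to decay exponentially in $N$. We prove a finite-$N$ bound with an improved exponent: the Cram\'er transform of the noise produced by one agent who alternates between two strategies. In the Euclidean and maximum norms, the bound is uniform in the number of strategies. If $L\geq\lambda$ and $\epsilon$ is below an explicit threshold, a two-strategy game with time-varying payoffs attains this exponent exactly. For time-independent payoffs and any $L$, the exponent is optimal up to a factor $1+O(\epsilon)$.
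\end{abstract}

\section{Introduction}
\label{sec:Intro}

Population games describe how a large group of interchangeable agents adjusts its behavior over time, and they are a standard model in economics, transportation and distributed control \citep{Sandholm2010}. Each of $N$ agents uses one of $n$ strategies and reconsiders it at the ticks of a private Poisson clock of rate $\lambda$. The vector $X^N$ of strategy shares, called the population state, is then a Markov jump process. Section~\ref{sec:Model} gives the details.

\subsection{The Mean-Field Approximation and Its Error}

Most analyses replace $X^N$ by the solution $x$ of an ordinary differential equation (ODE), whose vector field $\Phi$ is the expected velocity of $X^N$. For a tolerance $\epsilon$ and a horizon $T$, the risk in doing so is
\begin{align}
\label{eq:p}
p^N(\epsilon):=\mathbb{P}\left(\sup_{t\in[0,T]}\|X^N(t)-x(t)\|\geq\epsilon\ \Bigg|\ X^N(0)=x(0)\right).
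\end{align}
Suppose that we know only $\lambda$ and a Lipschitz constant $L$ of $\Phi$. We ask how fast $p^N(\epsilon)$ is guaranteed to decay with $N$, and for which games the decay is slowest.

\subsection{Towards the Best Exponent}

The convergence $p^N(\epsilon)\to0$ goes back to \citet{Kurtz1970}, whose theorem was applied to population games by \citet{Sandholm2003}. \citet{BW2003} proved exponential decay. Explicit exponential bounds were given by \citet{DN2008} and, in discrete time, by \citet{Warnke2019}. Our starting point is the main theorem of \citet{KM2023}, an explicit bound of order $1/N$ obtained by elementary means.

Several neighboring lines of work are relevant. The inequalities of \citet{Pinelis1994} control Hilbert-space martingales without any dependence on the dimension. \citet{Joulin2009} and \citet{BBL2022} prove concentration for jump processes that admit contractive couplings. For diffusions and for sub-Gaussian noise, \citet{LJC2025} bound trajectory deviations by a time-weighted moment generating function averaged over directions; their method is the closest to ours. Finally, large deviation principles express the exponent of a given model, under additional hypotheses, as a variational problem over paths \citep{DRW2016,SS2018}. To our knowledge, the smallest exponent compatible with given values of $\lambda$, $L$, $T$ and $\epsilon$ has not been determined.

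We bound $p^N(\epsilon)$ for every $N$ and every game with an $L$-Lipschitz mean dynamic, allowing the payoffs to vary with time. Our exponent is strictly larger than any that follows from $L$ and the size and rate of the jumps alone. The gain comes from a feature of populations: an agent who has just pushed the error as far as one switch allows cannot do so again without first moving back. When $L\geq\lambda$ and $\epsilon$ is below an explicit threshold, the exponent is exactly the worst case over games with time-varying payoffs. For time-independent payoffs, and also for $L<\lambda$, we prove optimality only up to a factor $1+O(\epsilon)$. Unlike \citet{KM2023}, we use martingales.

Section~\ref{sec:Model} sets up the model, and Section~\ref{sec:Main} states and proves the results.

\section{The Finite-Population Model}
\label{sec:Model}

We follow the notation of \citet{KM2023}.

\subsection{Strategies and Payoffs}

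There are $n\geq2$ strategies, and $X_i^N(t)$ is the share of agents using strategy $i$ at time $t$. Thus $X^N(t)$ lies in $\mathbb{X}^N:=\Delta\cap N^{-1}\mathbb{Z}^n$, where $\Delta$ is the probability simplex with vertices $\mathbf{e}^1,\dots,\mathbf{e}^n$. The payoff vector at time $t$ is $\mathcal{F}(t,X^N(t))$.

\subsection{Revisions}

The agents have independent Poisson clocks of rate $\lambda>0$ and share a revision protocol $\mathcal{T}$. For $i\neq j$, put
\begin{align*}
r_{ij}(t,\mathrm{x}):=\mathcal{T}_{i,j}(\mathrm{x},\mathcal{F}(t,\mathrm{x})).
\end{align*}
We assume that these switching rates are Borel measurable and nonnegative, with $\sum_{j\neq i}r_{ij}\leq\lambda$. If the clock of an $i$-strategist ticks at time $t$ in state $\mathrm{x}$, the agent moves to $j\neq i$ with probability $r_{ij}(t,\mathrm{x})/\lambda$, and otherwise keeps its strategy. \citet{KM2023} treat the special case in which $\mathcal{F}$ does not depend on $t$ and both $\mathcal{F}$ and $\mathcal{T}$ are Lipschitz.

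\subsection{The Population State and Its Noise}

The process $X^N$ is right-continuous and jumps by $(\mathbf{e}^j-\mathbf{e}^i)/N$ at rate $NX^N_ir_{ij}(t,X^N)$. Its expected velocity and its accumulated noise are
\begin{align*}
\Phi(t,\mathrm{x})&:=\sum_{i\neq j}\mathrm{x}_ir_{ij}(t,\mathrm{x})(\mathbf{e}^j-\mathbf{e}^i),\\
M(t)&:=X^N(t)-X^N(0)-\int_0^t\Phi(s,X^N(s))\,ds.
\end{align*}
The entries of $M(t)$ sum to zero. Its paths have finite variation, so integrals against $dM$ are ordinary Stieltjes integrals.

\section{Main Results}
\label{sec:Main}

Fix $T>0$, $L\geq0$ and a norm $\|\cdot\|$ on $\mathbb{R}^n$, and let $J:=\max_{i,j}\|\mathbf{e}^i-\mathbf{e}^j\|$. Thus $J=\sqrt2$ for $\|\cdot\|_2$ and $J=1$ for $\|\cdot\|_\infty$. Our only regularity assumption is
\begin{align}
\label{eq:Lip}
\|\Phi(t,\mathrm{x})-\Phi(t,\mathrm{y})\|\leq L\|\mathrm{x}-\mathrm{y}\|\qquad\text{for all } t\in[0,T],\ \mathrm{x},\mathrm{y}\in\Delta.
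\end{align}
In \eqref{eq:p}, the path $x:[0,T]\to\Delta$ solves $\dot x=\Phi(t,x)$ with $x(0)\in\mathbb{X}^N$. We first recall two explicit bounds for time-independent payoffs.

\begin{mdframed}
\noindent\textbf{\textit{The Bound of Kara \& Martins:}} \textit{In the Euclidean norm, for $N$ above an explicit threshold of order $\epsilon^{-3}$, the probability $p^N(\epsilon)$ is at most
\begin{align*}
\frac{9\lambda\lceil Te\lambda/\epsilon\rceil}{2N\epsilon^2L}(e^{2LT}-1)
\end{align*}
plus a term that is exponentially small in $N$.}
\end{mdframed}

The second is \citet[Theorem~4.2]{DN2008}, applied with total jump rate $N\lambda$ and jump size $1/N$.

\begin{mdframed}
\noindent\textbf{\textit{The Bound of Darling \& Norris:}} \textit{In the maximum norm, if $\delta=\epsilon e^{-LT}/3$ and $\alpha\geq\lambda e^{\delta/(\alpha T)}$, then
\begin{align*}
p^N(\epsilon)\leq2n\exp\left(-\frac{N\delta^2}{2\alpha T}\right).
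\end{align*}}
\end{mdframed}

The factor $3$ can be removed, and in the Euclidean norm one can use the Bennett-type inequality of \citet{Pinelis1994}. This standard route gives the larger exponent $I_G(\epsilon/J)$, where
\begin{align*}
I_G(a):=\sup_{\theta\geq0}\left\{\theta ae^{-LT}-\lambda T(e^\theta-1-\theta)\right\}.
\end{align*}
Even this exponent loses in two places.
\begin{itemize}
\item It amplifies all the noise by $e^{LT}$, although noise created at time $t$ has only $T-t$ units of time in which to grow.
\item It allows every revision to push the error in the same direction, which a fixed set of agents cannot sustain.
\end{itemize}

To remove both losses, consider one agent who has two strategies and changes strategy at every tick of its clock $\Pi$, a Poisson process of rate $\lambda$. Its amplified noise is
\begin{align*}
\Xi:=\int_0^Te^{L(T-t)}(-1)^{\Pi(t-)}\big(d\Pi(t)-\lambda\,dt\big).
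\end{align*}
This variable has mean zero and variance $V:=\lambda\int_0^Te^{2Lt}dt$. It is bounded, because the ticks contribute an alternating sum of nonincreasing terms. Define
\begin{align*}
\Lambda(\theta):=\log\mathbb{E}[e^{\theta\Xi}],\qquad I(a):=\sup_{\theta\geq0}\{\theta a-\Lambda(\theta)\}.
\end{align*}
These functions depend only on $\lambda$, $L$ and $T$, and $\Lambda$ is computed by the two linear equations \eqref{eq:v} below.

\begin{mdframed}
\begin{theorem}
\label{thm:main}
Assume \eqref{eq:Lip}. For every $N\geq1$, $x(0)\in\mathbb{X}^N$, $\epsilon>0$ and integer $k\geq4$,
\begin{align}
\label{eq:main}
p^N(\epsilon)\leq\big(ke^{LT}\big)^{m}\exp\left(-N\,I\left(\Big(1-\frac3k\Big)\frac{\epsilon}{J}\right)\right)
\end{align}
with $m=n$. If the norm is $\|\cdot\|_2$ or $\|\cdot\|_\infty$, then \eqref{eq:main} holds with $m=\min\{k,n\}$.
\end{theorem}
\end{mdframed}

The function $I$ is nondecreasing and lower semicontinuous, hence left-continuous. Letting $N\to\infty$ and then $k\to\infty$ gives
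\begin{align}
\label{eq:limsup}
\limsup_{N\to\infty}\frac1N\log p^N(\epsilon)\leq-I(\epsilon/J).
\end{align}
In the Euclidean and maximum norms, this remains true if the game and the number of strategies change arbitrarily with $N$, as long as $\lambda$ and $L$ stay fixed. Our second theorem is the converse.

\begin{mdframed}
\begin{theorem}
\label{thm:sharp}
Fix $\lambda,T>0$ and $L\geq0$, and let $n=2$.
\begin{itemize}
\item[(i)] If $L\geq\lambda$ and $0<\epsilon/J\leq\lambda/(2L+4\lambda)$, there is a game with time-varying payoffs that satisfies \eqref{eq:Lip} and for which, starting from $\mathbf{e}^1$,
\begin{align*}
\lim_{N\to\infty}\frac1N\log p^N(\epsilon)=-I(\epsilon/J).
\end{align*}
\item[(ii)] For any $L\geq0$, there is a game with time-independent Lipschitz payoffs and a Lipschitz protocol that satisfies \eqref{eq:Lip} and for which, starting from $(1/2,1/2)$,
\begin{align*}
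\liminf_{N\to\infty,\ N\text{ even}}\frac1N\log p^N(\epsilon)\geq-(1+O(\epsilon))\,I(\epsilon/J)\quad\text{as }\epsilon\to0.
\end{align*}
\end{itemize}
\end{theorem}
\end{mdframed}

To compare the exponents, write $\theta_t:=\theta e^{L(T-t)}$ and
\begin{align*}
I_P(a):=\sup_{\theta\geq0}\left\{\theta a-\lambda\int_0^T(e^{\theta_t}-1-\theta_t)\,dt\right\}.
\end{align*}
By Cram\'er's theorem, $I_P$ is the upper tail exponent at time $T$ of a scalar system with growth rate $L$, driven by compensated jumps of size $1/N$ at rate $N\lambda$. So no argument that uses only these three quantities can exceed $I_P$. Lemma~\ref{lem:agent} shows that, for all $a>0$,
\begin{align}
\label{eq:compare}
I(a)>I_P(a)\geq\max\left\{I_G(a),\ \frac{a^2}{2V+\frac23e^{LT}a}\right\},
\end{align}
and that
\begin{align}
\label{eq:expand}
I(a)=\frac{a^2}{2V}+O(a^3)\qquad\text{as }a\to0.
\end{align}
For $L>0$ and $\epsilon\to0$, our exponent is therefore larger than $I_G$ by the factor $2LT/(1-e^{-2LT})$, and larger than that of Darling and Norris by nine times this factor.

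For example, take the Euclidean norm, $n=3$, $\lambda=L=T=1$, $\epsilon=0.1$ and $N=2\cdot10^5$. The expression of Kara and Martins exceeds $0.4$, and $2e^{-NI_G(\epsilon/J)}$ is about $10^{-29}$. Theorem~\ref{thm:main} with $k=30$ and \eqref{eq:compare} give less than $10^{-48}$. For small $N$, the prefactor in \eqref{eq:main} can outweigh the gain in the exponent.

\subsection{Proof of Theorem~\ref{thm:main}}

Dividing the norm and $\epsilon$ by $J$, we may assume that $J=1$. Fix $\theta>0$, and keep the notation $\theta_t=\theta e^{L(T-t)}$. We have
\begin{align*}
X^N(t)-x(t)=M(t)+\int_0^t\big(\Phi(s,X^N(s))-\Phi(s,x(s))\big)\,ds.
\end{align*}
By \eqref{eq:Lip} and Gr\"onwall's inequality, the norm of the left side is at most $\|M(t)\|+L\int_0^te^{L(t-s)}\|M(s)\|ds$. Hence
\begin{align}
\label{eq:Gronwall}
\theta\|X^N(t)-x(t)\|\leq\theta_t\|M(t)\|+L\int_0^t\theta_s\|M(s)\|\,ds.
\end{align}

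By duality, the right side of \eqref{eq:Gronwall} equals $\int_0^t\langle\psi,dM\rangle$ for suitable weights $\psi_i(s)$ on the strategies. These weights depend on the future, but only through their initial values. The proof has three steps.
\begin{itemize}
\item For weights that do not depend on the future, we show that the alternating agent is the worst case (Lemmas~\ref{lem:agent}--\ref{lem:super}).
\item We merge the strategies at random into $k$ groups, which removes the dependence on $n$ (Lemma~\ref{lem:merge}).
\item We average over the unknown initial weights (Lemma~\ref{lem:mix}).
\end{itemize}

The second step adapts the hashing estimator of \citet{TZ2004}. The third uses the method of mixtures \citep{Robbins1970}, with a volume estimate like that of \citet{BK1999}. We also rely on two standard facts.
\begin{itemize}
\item The compensation formula: the sum of a bounded predictable quantity over the jumps of a given type, minus its integral against the rate of those jumps, is a martingale \citep{Bremaud1981}.
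\item Ville's inequality: a nonnegative right-continuous supermartingale $Z$ satisfies $\mathbb{P}(\sup_tZ(t)\geq c)\leq\mathbb{E}[Z(0)]/c$ for all $c>0$.
\end{itemize}

\subsubsection{Comparison with the Alternating Agent}

Let $v_0(t)$ and $v_1(t)$ be the expectations of
\begin{align*}
\exp\left(\int_t^T\theta_s(-1)^{\Pi(s-)}(d\Pi(s)-\lambda\,ds)\right)
\end{align*}
when $\Pi$ is started at time $t$ from $0$ and from $1$, respectively. Then $\Lambda(\theta)=\log v_0(0)$, and $v_0,v_1\geq1$ by Jensen's inequality. Conditioning on the first tick gives $v_0(T)=v_1(T)=1$ and
\begin{align}
\label{eq:v}
-\dot v_0=\lambda\big(e^{\theta_t}v_1-(1+\theta_t)v_0\big),\qquad-\dot v_1=\lambda\big(e^{-\theta_t}v_0-(1-\theta_t)v_1\big).
\end{align}
Define the following functions of $t$:
\begin{align*}
b:=\theta_t+\log(v_1/v_0),\qquad A:=e^b-1-\theta_t,\qquad B:=e^{-b}-1+\theta_t.
\end{align*}
Then $b(T)=\theta$, and \eqref{eq:v} yields
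\begin{align}
\label{eq:b}
\frac{d}{dt}\log v_0=-\lambda A,\qquad\dot b=\dot\theta_t+\lambda(A-B),\qquad\Lambda(\theta)=\lambda\int_0^TA\,dt.
\end{align}

\begin{lemma}
\label{lem:agent}
We have $A>0$ on $[0,T]$ and $0<b<\theta_t$ on $[0,T)$. Moreover, \eqref{eq:compare} and \eqref{eq:expand} hold.
\end{lemma}

\begin{proof}
We have $A(T)>0$. At a zero of $A$, we would have $e^b=1+\theta_t$ and $B=\theta_t^2/(1+\theta_t)$, so
\begin{align*}
\dot A=\dot\theta_t(e^b-1)-\lambda e^bB<0.
\end{align*}
This is impossible at the last zero. Hence $A>0$, and so $b>0$. Next, $\theta_t-b$ vanishes at $T$, and at each of its zeros its derivative is $-2\lambda(\sinh\theta_t-\theta_t)<0$. It is therefore positive just before $T$, and it has no last zero in $[0,T)$. This proves $b<\theta_t$ on $[0,T)$.

By \eqref{eq:b}, it follows that $\Lambda(\theta)<\lambda\int_0^T(e^{\theta_t}-1-\theta_t)dt$ for every $\theta>0$. The supremum defining $I_P(a)$ is attained at some $\theta>0$, so $I(a)>I_P(a)$. The inequality $\theta_t\leq\theta e^{LT}$ gives $I_P\geq I_G$. Together with $e^y-1-y\leq y^2/(2-2y/3)$ for $0\leq y<3$, it also gives the last bound in \eqref{eq:compare}, by the choice $\theta=a/(V+e^{LT}a/3)$. Finally, $\Xi$ is bounded, so the convex function $\Lambda$ equals $V\theta^2/2+O(\theta^3)$ near zero. This implies \eqref{eq:expand}.
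\end{proof}

Call a function $\omega:[0,T]\to\mathbb{R}$ \emph{admissible} if both $\omega(t)$ and $\theta_t-\omega(t)$ are nonnegative and nonincreasing. Admissible functions are Lipschitz. The alternating agent moves between the two extreme admissible weights, $0$ and $\theta_t$. To handle the weights in between, we define, for $\omega\geq0$,
\begin{align*}
G(t,\omega)&:=\min\{e^\omega,\ 1+A(t)+\omega\},\\
U(t,\omega)&:=\log v_0(t)+\log G(t,\omega)-\omega,\\
H(t,\omega)&:=\sup_{\omega'\geq0}\left\{\frac{G(t,\omega')}{G(t,\omega)}-1-(\omega'-\omega)\right\}.
\end{align*}
Note that $G\geq1$ and $H\geq0$. The function $U(t,\cdot)$ is nonincreasing, with $U(t,0)=\log v_0$ and $U(t,\theta_t)=\min\{\log v_0,\log v_1\}$. Consequently,
\begin{align}
\label{eq:Ubounds}
0\leq U(t,\omega)\leq\log v_0(t)\qquad\text{for }0\leq\omega\leq\theta_t.
\end{align}

\begin{lemma}
\label{lem:HJB}
For every admissible $\omega$ and almost every $t$,
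\begin{align*}
\frac{d}{dt}U(t,\omega(t))+\lambda H(t,\omega(t))\leq0.
\end{align*}
\end{lemma}

\begin{proof}
Let $\omega^*=\omega^*(t)>0$ solve $e^{\omega^*}-1-\omega^*=A$. Then $G(t,\omega)=e^\omega$ for $\omega\leq\omega^*$, and $G(t,\omega)=1+A+\omega$ for $\omega\geq\omega^*$. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. So we may differentiate $U(t,\omega(t))$ using whichever formula is in force.

\emph{Case 1: $\omega\leq\omega^*$.} Here $U=\log v_0$, whose derivative is $-\lambda A$. The expression defining $H$ is nonincreasing in $\omega'\geq\omega^*$, so it suffices to consider $\omega'\leq\omega^*$. The expression then equals $e^y-1-y$, with $y=\omega'-\omega$ and $|y|\leq\omega^*$. Hence $H\leq e^{\omega^*}-1-\omega^*=A$.

\emph{Case 2: $\omega>\omega^*$.} Put $z:=\theta_t-\omega$, and abbreviate $G:=G(t,\omega)=e^b-z$. The slope of $G(t,\cdot)$ never exceeds $e^{\omega^*}$, which is at most $G$. So the supremum defining $H$ is attained at $\omega'=0$, and
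\begin{align*}
H=\frac1G-1+\omega=B-z+\frac{ze^{-b}}{G}.
\end{align*}
We also have $U=\log v_0+\log(e^b-z)-\theta_t+z$. Using $\dot z\leq0$, $G\geq1$, $e^b/G=1+z/G$ and \eqref{eq:b}, we get
\begin{align*}
\frac{dU}{dt}=-\lambda A-\dot\theta_t+\frac{\dot be^b}{G}+\dot z\Big(1-\frac1G\Big)\leq-\lambda B+\frac{\dot bz}{G}.
\end{align*}
Since $\dot b=\dot\theta_t+\lambda(e^b-e^{-b}-2\theta_t)$, it follows that
\begin{align*}
\frac{dU}{dt}+\lambda H\leq\frac zG\big(\dot b-\lambda G+\lambda e^{-b}\big)=\frac zG\big(\dot\theta_t+\lambda(z-2\theta_t)\big).
\end{align*}
This is nonpositive because $\dot\theta_t\leq0$ and $0\leq z\leq\theta_t$.
\end{proof}

Lemma~\ref{lem:HJB} does not involve the switching rates. We can therefore apply it to all agents at once, however they interact.

\begin{lemma}
\label{lem:super}
Let $\psi=(\psi_1,\dots,\psi_n)$ be adapted to $X^N$, with admissible coordinate paths. Then
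\begin{align*}
Z^\psi(t):=\exp\left(N\int_0^t\langle\psi,dM\rangle+N\sum_{i=1}^nX_i^N(t)\,U(t,\psi_i(t))\right)
\end{align*}
is a supermartingale on $[0,T]$. Moreover, $Z^\psi(0)\leq e^{N\Lambda(\theta)}$ and
\begin{align}
\label{eq:Zlower}
Z^\psi(t)\geq\exp\left(N\int_0^t\langle\psi,dM\rangle\right).
\end{align}
\end{lemma}

\begin{proof}
The two inequalities follow from \eqref{eq:Ubounds}. The process $\psi$ is continuous, hence predictable. Since $M$ is bounded, integration by parts shows that $Z^\psi$ is bounded by a constant that does not depend on $\psi$.

A switch from $i$ to $j$ multiplies $Z^\psi$ by $G(t,\psi_j)/G(t,\psi_i)$. Between switches, the logarithmic derivative of $Z^\psi$ is
\begin{align*}
N\sum_iX_i^N\Big(\frac{d}{dt}U(t,\psi_i)-\sum_{j\neq i}r_{ij}(\psi_j-\psi_i)\Big).
\end{align*}
By the compensation formula, $Z^\psi$ is a martingale plus the time integral of
\begin{align*}
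NZ^\psi\sum_iX_i^N\left(\frac{d}{dt}U(t,\psi_i)+\sum_{j\neq i}r_{ij}\Big(\frac{G(t,\psi_j)}{G(t,\psi_i)}-1-(\psi_j-\psi_i)\Big)\right).
\end{align*}
The inner sum is at most $\lambda H(t,\psi_i)$, because $H\geq0$ and $\sum_{j\neq i}r_{ij}\leq\lambda$. By Lemma~\ref{lem:HJB}, the integrand is nonpositive for almost every $t$.
\end{proof}

\subsubsection{Merging Strategies}

For a map $g:\{1,\dots,n\}\to\{1,\dots,m\}$, let $S_g:\mathbb{R}^n\to\mathbb{R}^m$ be the linear map with $S_g\mathbf{e}^i=\mathbf{e}^{g(i)}$. It sends zero-sum vectors to zero-sum vectors.

\begin{lemma}
\label{lem:merge}
Let $g(1),\dots,g(n)$ be independent and uniform on $\{1,\dots,k\}$. If the entries of $u\in\mathbb{R}^n$ sum to zero and $q\in\{2,\infty\}$, then
\begin{align*}
\mathbb{E}_g\|S_gu\|_q\geq\Big(1-\frac2k\Big)\|u\|_q.
\end{align*}
\end{lemma}

\begin{proof}
For each $i$, the entry of $S_gu$ with index $g(i)$ has mean $u_i+k^{-1}\sum_{j\neq i}u_j=(1-1/k)u_i$. This settles the case $q=\infty$.

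For $q=2$, assume that $\|u\|_2=1$, and put $Y:=\|S_gu\|_2$ and $\mu:=1-1/k$. Then
\begin{align*}
Y^2=1+2\sum_{i<j}u_iu_j\mathbf{1}\{g(i)=g(j)\}.
\end{align*}
The indicators are pairwise independent, with mean $1/k$ and variance $\mu/k$. Since $2\sum_{i<j}u_iu_j=-1$ and $4\sum_{i<j}u_i^2u_j^2\leq2$, we obtain
\begin{align*}
\mathbb{E}[Y^2]=\mu,\qquad\mathbb{E}[Y^4]\leq\mu^2+\frac{2\mu}{k}=\mu\Big(1+\frac1k\Big).
\end{align*}
H\"older's inequality $\mathbb{E}[Y^2]\leq\mathbb{E}[Y]^{2/3}\mathbb{E}[Y^4]^{1/3}$ now gives $\mathbb{E}[Y]\geq\mu(1+1/k)^{-1/2}\geq1-2/k$.
\end{proof}

If $m=n$ in Theorem~\ref{thm:main}, let $g$ be the identity. Otherwise $m=k$; we then draw $g$ as in Lemma~\ref{lem:merge} and give $\mathbb{R}^m$ the corresponding norm, $\|\cdot\|_2/\sqrt2$ or $\|\cdot\|_\infty$. In both cases, $\|\mathbf{e}^i-\mathbf{e}^j\|\leq1$ in $\mathbb{R}^m$. Define
\begin{align*}
R_g(t):=\theta_t\|S_gM(t)\|+L\int_0^t\theta_s\|S_gM(s)\|\,ds.
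\end{align*}
By \eqref{eq:Gronwall} and Lemma~\ref{lem:merge}, every path of $X^N$ satisfies
\begin{align}
\label{eq:Rg}
\mathbb{E}_g[R_g(t)]\geq\Big(1-\frac2k\Big)\theta\|X^N(t)-x(t)\|\qquad\text{for all }t\in[0,T].
\end{align}

\subsubsection{Averaging over the Initial Weights}

\begin{lemma}
\label{lem:mix}
For each fixed $g$, there is a right-continuous supermartingale $Z_g$ with $Z_g(0)\leq e^{N\Lambda(\theta)}$ such that, for all $t\in[0,T]$,
\begin{align*}
Z_g(t)\geq\big(ke^{LT}\big)^{-m}\exp\left(N\Big(1-\frac1k\Big)R_g(t)\right).
\end{align*}
\end{lemma}

\begin{proof}
Consider the set
\begin{align*}
\mathbb{B}:=\big\{\xi\in[0,1]^m:\ |\langle\xi,u\rangle|\leq\|u\|\text{ for every zero-sum }u\in\mathbb{R}^m\big\}.
\end{align*}
It is compact and convex, it is symmetric about $(1/2,\dots,1/2)$, and it contains a neighborhood of that point. For zero-sum $u$, we claim that $\|u\|=\max_{\xi\in\mathbb{B}}\langle\xi,u\rangle$. Indeed, some $\xi$ of dual norm at most one satisfies $\langle\xi,u\rangle=\|u\|$. Its entries differ by at most $\max\|\mathbf{e}^i-\mathbf{e}^j\|\leq1$. Subtracting the smallest entry from all of them puts $\xi$ in $\mathbb{B}$ and does not change $\langle\xi,u\rangle$.

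Let $\nu(s)$ be the lexicographically first point of $\mathbb{B}$ with $\langle\nu(s),S_gM(s)\rangle=\|S_gM(s)\|$. It is a Borel function of $M(s)$. For each $\zeta\in\mathbb{B}$, define
\begin{align*}
\gamma^\zeta(s)&:=\theta_0\zeta-L\int_0^s\theta_\tau\nu(\tau)\,d\tau,\\
\psi_i^\zeta(s)&:=\min\big\{\theta_s,\max\{0,\gamma^\zeta_{g(i)}(s)\}\big\}.
\end{align*}
Since $\dot\theta_s=-L\theta_s$ and $\nu\in[0,1]^m$, both $\gamma_l^\zeta$ and $\theta_s-\gamma_l^\zeta$ are nonincreasing for every $l$. Truncation to $[0,\theta_s]$ preserves both properties. So $\psi^\zeta$ is adapted and has admissible coordinates.

Let $Z_g$ be the average of $Z^{\psi^\zeta}$ over $\zeta$ uniform in $\mathbb{B}$. By Lemma~\ref{lem:super}, Fubini's theorem and bounded convergence, $Z_g$ is a right-continuous supermartingale with $Z_g(0)\leq e^{N\Lambda(\theta)}$.

For the lower bound, fix a path of $X^N$ and a time $t$. For $\xi\in\mathbb{B}$, put
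\begin{align*}
\xi':=\Big(1-\frac1k\Big)\nu(t)+\frac{\xi}{k},\qquad\zeta(\xi):=\frac{1}{\theta_0}\left(\theta_t\xi'+L\int_0^t\theta_\tau\nu(\tau)\,d\tau\right).
\end{align*}
For $s\leq t$ we have $\theta_s=\theta_t+L\int_s^t\theta_\tau d\tau$. By convexity, $\zeta(\xi)\in\mathbb{B}$ and
\begin{align*}
\gamma^{\zeta(\xi)}(s)=\theta_t\xi'+L\int_s^t\theta_\tau\nu(\tau)\,d\tau\in\theta_s\mathbb{B}\subset[0,\theta_s]^m.
\end{align*}
Thus no truncation occurs on $[0,t]$, and integration by parts gives
\begin{align*}
\int_0^t\langle\psi^{\zeta(\xi)},dM\rangle&=\theta_t\langle\xi',S_gM(t)\rangle+L\int_0^t\theta_s\|S_gM(s)\|\,ds\\
&\geq\Big(1-\frac1k\Big)R_g(t)+\frac{\theta_t}{k}\langle\xi,S_gM(t)\rangle.
\end{align*}
The last term averages to zero over $\xi\in\mathbb{B}$, because the center of $\mathbb{B}$ is orthogonal to zero-sum vectors. The points $\zeta(\xi)$ fill a translate of $k^{-1}e^{-Lt}\mathbb{B}$, which occupies a fraction at least $(ke^{LT})^{-m}$ of $\mathbb{B}$. Restricting the average that defines $Z_g(t)$ to this set, and applying \eqref{eq:Zlower} and Jensen's inequality, proves the lemma.
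\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. The process $Z:=\mathbb{E}_g[Z_g]$ is a nonnegative supermartingale with $Z(0)\leq e^{N\Lambda(\theta)}$. By Lemma~\ref{lem:mix}, Jensen's inequality, \eqref{eq:Rg} and $(1-1/k)(1-2/k)\geq1-3/k$,
\begin{align*}
Z(t)\geq\big(ke^{LT}\big)^{-m}\exp\left(N\theta\Big(1-\frac3k\Big)\|X^N(t)-x(t)\|\right).
\end{align*}
Ville's inequality therefore gives
\begin{align*}
p^N(\epsilon)\leq\big(ke^{LT}\big)^m\exp\left(-N\Big(\theta\Big(1-\frac3k\Big)\epsilon-\Lambda(\theta)\Big)\right).
\end{align*}
Optimizing over $\theta>0$ yields \eqref{eq:main}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp}}

We identify a state with the share $z\in[0,1]$ of strategy $2$. The distance between two states is then $J|z-z'|$, and we write $a:=\epsilon/J$. We first build the noisiest game with a prescribed drift and bound its deviation probability from below. We then choose a drift for each part of the theorem.

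\subsubsection{Two-Strategy Games with a Prescribed Drift}

Let $\phi(t,z)$ be continuous and $L$-Lipschitz in $z$, with $-\lambda z\leq\phi(t,z)\leq\lambda(1-z)$. Define the flows
\begin{align*}
f_+:=\min\{\lambda(1-z),\ \lambda z+\phi\},\qquad f_-:=\min\{\lambda(1-z)-\phi,\ \lambda z\}.
\end{align*}
They are continuous, nonnegative and Lipschitz in $z$, and $f_+-f_-=\phi$. Take $r_{12}:=f_+/(1-z)$ and $r_{21}:=f_-/z$, with the value $\lambda$ where the denominator vanishes. These rates lie in $[0,\lambda]$. They arise from the payoffs $\mathcal{F}=(r_{21},r_{12})$ and the Lipschitz protocol
\begin{align*}
\mathcal{T}_{i,j}(\mathrm{x},\mathrm{p})=\min\{\lambda,\max\{0,\mathrm{p}_j\}\},\qquad i\neq j.
\end{align*}
The mean dynamic of this game is $\dot x_2=\phi(t,x_2)$, so \eqref{eq:Lip} holds.

The next lemma is the usual change-of-measure bound of large deviation theory \citep[see][]{SW1995}. Write $\chi(\beta):=\beta e^\beta-e^\beta+1\geq0$.

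\begin{lemma}
\label{lem:tilt}
Let $\beta:[0,T]\to\mathbb{R}$ be continuous, and let $y$ solve
\begin{align}
\label{eq:tilted}
\dot y=f_+(t,y)e^{\beta}-f_-(t,y)e^{-\beta},\qquad y(0)=x_2(0).
\end{align}
If $y(T)-x_2(T)>a$, then, along those $N$ with $x(0)\in\mathbb{X}^N$,
\begin{align*}
\liminf_{N\to\infty}\frac1N\log p^N(\epsilon)\geq-\mathcal{C}(\beta),
\end{align*}
where $\mathcal{C}(\beta):=\int_0^T\big(f_+(t,y)\chi(\beta)+f_-(t,y)\chi(-\beta)\big)dt$.
\end{lemma}

\begin{proof}
Let $\tilde{\mathbb{P}}$ be the law of the population when the flows are $f_\pm e^{\pm\beta}$. The likelihood formula for jump processes \citep{Bremaud1981} reads
\begin{align*}
\log\frac{d\tilde{\mathbb{P}}}{d\mathbb{P}}=N\int_0^T\beta\,dX_2^N-N\int_0^T\big(f_+(e^\beta-1)+f_-(e^{-\beta}-1)\big)\,dt,
\end{align*}
with $f_\pm$ evaluated at $(t,X_2^N(t))$. So the relative entropy of $\tilde{\mathbb{P}}$ with respect to $\mathbb{P}$ is
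\begin{align*}
D_N=N\,\tilde{\mathbb{E}}\int_0^T\big(f_+\chi(\beta)+f_-\chi(-\beta)\big)\,dt.
\end{align*}
Under $\tilde{\mathbb{P}}$ the rates are bounded and the drift is Lipschitz. By Theorem~\ref{thm:main}, $X_2^N\to y$ uniformly on $[0,T]$ in probability. Hence $D_N/N\to\mathcal{C}(\beta)$, and the event $E:=\{X_2^N(T)-x_2(T)\geq a\}$ satisfies $\tilde{\mathbb{P}}(E)\to1$. The claim follows from $p^N(\epsilon)\geq\mathbb{P}(E)$ and the data processing bound $D_N\geq-\tilde{\mathbb{P}}(E)\log\mathbb{P}(E)-\log2$.
\end{proof}

\subsubsection{Time-Varying Payoffs}

We prove part (i). The game will make all agents alternate along the path on which the deviation occurs.

For $\theta>0$, take $b$, $A$ and $B$ as in \eqref{eq:b}. Define $y$, $u$ and $\rho$ by $y(0)=\rho(0)=0$ and
\begin{align*}
\dot y=\lambda\big((1-y)e^b-ye^{-b}\big),\qquad u:=\dot y-\lambda(1-2y),\qquad\dot\rho=L\rho+u.
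\end{align*}
Then $y\in[0,1]$, and $u>0$ because $b>0$. Let $c:=\lambda\big((1-y)\chi(b)+y\chi(-b)\big)$. Using \eqref{eq:b}, we find
\begin{align*}
c&=b\dot y-\lambda\big((1-y)A+yB+\theta_t(1-2y)\big)\\
&=\theta_tu-\lambda A+\frac{d}{dt}\big((b-\theta_t)y\big).
\end{align*}
Since $y(0)=0$, $b(T)=\theta_T$ and $\int_0^T\theta_tu\,dt=\theta\rho(T)$, integration gives
\begin{align}
\label{eq:cost}
0\leq\int_0^Tc\,dt=\theta\rho(T)-\Lambda(\theta)\leq I(\rho(T)).
\end{align}

The number $\rho(T)$ depends continuously on $\theta$ and tends to zero with $\theta$. By \eqref{eq:cost} it is at least $\Lambda(\theta)/\theta$, which tends to the essential supremum of $\Xi$ as $\theta\to\infty$. That supremum exceeds $1$, as one sees from the paths of $\Pi$ that have a single tick, close to time $0$. We can therefore fix $\theta$ so that $\rho(T)=a$.

Now define
\begin{align*}
\phi(t,z):=\operatorname{median}\big\{-\lambda z,\ \ \lambda(1-2y(t))-L|z-y(t)|,\ \ \lambda(1-z)\big\}.
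\end{align*}
This drift lies in the required range, and it is $L$-Lipschitz in $z$ because $L\geq\lambda$.

We claim that $x_2:=y-\rho$ solves the mean dynamic. The function $\rho$ increases from $0$ to $a$, and
\begin{align*}
y(t)=\frac{1-e^{-2\lambda t}}{2}+\int_0^te^{-2\lambda(t-s)}u(s)\,ds\leq\frac12+\rho(t).
\end{align*}
We have $\dot x_2=\lambda(1-2y)-L\rho$. By the assumption on $a$,
\begin{align*}
\dot x_2+\lambda x_2=\lambda(1-y)-(L+\lambda)\rho\geq\frac\lambda2-(L+2\lambda)a\geq0.
\end{align*}
Hence $0\leq x_2\leq y$ and $-\lambda x_2\leq\dot x_2\leq\lambda(1-x_2)$. At $z=x_2(t)$, the median therefore equals its second argument, which is $\dot x_2(t)$. This proves the claim.

At $z=y(t)$ we have $\phi=\lambda(1-2y)$, so $f_+=\lambda(1-y)$ and $f_-=\lambda y$. Thus $y$ solves \eqref{eq:tilted} with $\beta=b$, and $\mathcal{C}(b)\leq I(a)$ by \eqref{eq:cost}.

For $\delta>0$, let $y^\delta$ solve \eqref{eq:tilted} with $\beta=b+\delta$. Whenever $y^\delta(t)=y(t)$, we have $\dot y^\delta(t)>\dot y(t)$. So $y^\delta(T)>y(T)=x_2(T)+a$, and Lemma~\ref{lem:tilt} applies. As $\delta\to0$, we have $y^\delta\to y$ uniformly and $\mathcal{C}(b+\delta)\to\mathcal{C}(b)$. We conclude that
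\begin{align*}
\liminf_{N\to\infty}\frac1N\log p^N(\epsilon)\geq-I(a).
\end{align*}
Together with \eqref{eq:limsup}, this proves (i).

\subsubsection{Time-Independent Payoffs}

For part (ii), put $h:=\lambda/(8\lambda+4L)$ and
\begin{align*}
\phi(z):=L\operatorname{sgn}\big(z-\tfrac12\big)\min\Big\{\big|z-\tfrac12\big|,\ \max\big\{0,\,2h-\big|z-\tfrac12\big|\big\}\Big\}.
\end{align*}
This drift is $L$-Lipschitz. It vanishes outside $[1/4,3/4]$ and satisfies $|\phi|\leq\lambda/4$, so it lies in the required range. The rate $r_{12}$ equals $\lambda$ near $z=1$, and $r_{21}$ equals $\lambda$ near $z=0$. The payoffs are therefore Lipschitz. The solution of the mean dynamic from $1/2$ is constant.

Take $\beta(t)=\kappa e^{L(T-t)}$ with $\kappa>0$ small. By Gr\"onwall's inequality, the solution of \eqref{eq:tilted} satisfies $y=1/2+O(\kappa)$ uniformly on $[0,T]$. Hence $f_\pm(y)=\lambda/2+O(\kappa)$ and
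\begin{align*}
\dot y=L\big(y-\tfrac12\big)+\lambda\beta+O(\kappa^2).
\end{align*}
Since $\chi(\pm\beta)=\beta^2/2+O(\kappa^3)$, it follows that
\begin{align*}
y(T)-\tfrac12=\kappa V+O(\kappa^2),\qquad\mathcal{C}(\beta)=\tfrac12\kappa^2V+O(\kappa^3).
\end{align*}
Choose $\kappa=a/V+Ka^2$, where $K$ is a sufficiently large constant depending only on $\lambda$, $L$ and $T$. For all small $a$, we then have $y(T)-1/2>a$ and $\mathcal{C}(\beta)=a^2/(2V)+O(a^3)$. Lemma~\ref{lem:tilt} and \eqref{eq:expand} give (ii).\hfill$\blacksquare$

\end{document}
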